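\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}[proposition]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\G}{\mathbb G}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Mean-field limits for critical non-linear Hawkes processes with delay on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\renewcommand{\thefootnote}{}
\footnotetext{\emph{AMS subject classification.} 60G55 (Primary), 60F05, 60K35 (Secondary).}
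\footnotetext{\emph{Keywords and phrases.} Hawkes process; balanced network; graph limit; invariance principle; dynamical mean-field theory.}}

\begin{abstract}
\noindent
Consider a non-linear Hawkes process on an arbitrary directed graph with in-degrees $O(d)$. Every vertex is excitatory or inhibitory with probability $\frac12$, and interactions have the critical size $d^{-1/2}$. We assume a smooth, bounded, positive transfer function with at most polynomial decay, and a smooth interaction kernel with an arbitrarily small positive delay. We show that on bounded time intervals the joint law of finitely many spike trains changes by $O(1/k)$ in total variation if every other vertex is kept with probability $k/d$ and interactions are rescaled to $k^{-1/2}$. Consequently, the limit $d\to\infty$ exists along every graph sequence, dense or sparse, whose rooted subgraph densities converge. On regular graphs with $N$ vertices and no loops, propagation of chaos holds if and only if $d=o(N)$. If moreover the transfer function is not constant and the fraction of reciprocal edges at a vertex is asymptotically constant, then the input is asymptotically Gaussian if and only if the in-neighbours of a typical vertex share a vanishing fraction of their own in-neighbours. We derive the mean-field equations for this case. They contain a mean input which is generated by reciprocal edges.
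\end{abstract}

\section{Introduction}

A Hawkes process \cite{Hawkes} is a point process whose jump rate is a function of its own past. Its non-linear, multivariate version \cite{BM} allows for inhibition and is a standard model for networks of spiking neurons. In such a network, each neuron $j$ has a fixed sign $U_j$: it excites all of its targets or inhibits all of them. If a neuron has about $d$ incoming synapses of size $1/d$, its input obeys a law of large numbers; see \cite{DFH} for complete graphs and \cite{AN} for inhomogeneous random graphs. If both signs are equally likely, this limit vanishes, and the natural size of a synapse is $d^{-1/2}$. This is the \emph{critical case}.

On the complete graph, all neurons share one input, and the critical limit was found in \cite{PRS}; see also \cite{Erny}. In \cite{ELL} the neurons have different potentials, but signs are drawn afresh at each spike, which makes the interaction a martingale. Stiefel \cite{Stiefel} considers fixed signs on an Erd\H{o}s-R\'enyi graph, and proves a law of large numbers and a central limit theorem in the non-critical case. He leaves open the critical case, as well as the passage to more realistic graphs. The main obstacle he identifies is the drift
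\begin{equation}\label{eq:drift}
\frac1{\sqrt d}\sum_{j\to i}U_j\,h(I^j_t)
\end{equation}
of the input $I^i$ of neuron $i$, where $h$ is the transfer function. The rates $h(I^j_t)$ depend on the signs, so it is not even clear that \eqref{eq:drift} stays bounded. Gronwall's inequality does not help, because the interaction matrix typically has norm of order $\sqrt d$.

\medskip

In the present paper we treat the critical case on all graphs with in-degrees $O(d)$. We assume smooth coefficients and a positive transmission delay, which is common in models of cortical networks \cite{Brunel}. Theorem~\ref{T1} bounds \eqref{eq:drift} uniformly over all such graphs. It also shows that any network can be replaced by a random subnetwork with mean in-degrees $O(k)$, at a cost $O(1/k)$ which does not depend on the graph or on $d$. Theorem~\ref{T2} deduces that the mean-field limit exists whenever rooted subgraph densities converge, and that it depends only on their limits. This covers dense Erd\H{o}s-R\'enyi graphs, all other convergent sequences of dense graphs, and spatial networks. For regular graphs, Theorem~\ref{T3} gives necessary and sufficient conditions for two hypotheses on which mean-field calculations are usually based: that distinct neurons are independent, and that inputs are Gaussian. In the Gaussian case we identify the limit. Its mean is in general not zero if the graph is undirected, for instance on the hypercube.

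The proofs rest on the following observation. Deleting a vertex with probability $1-k/d$, and otherwise giving it the weight $\pm k^{-1/2}$, produces a random weight with the same first three moments as $\pm d^{-1/2}$. Sampling the graph is therefore a change of the weight distribution, to which Lindeberg's method \cite{Chatterjee,MOO} applies. The work lies in bounding the total influence of the weights without any spectral information on the graph.

\medskip

Gaussian mean-field equations for networks with independent centred weights on the \emph{edges} go back to \cite{SCS}, and were proved for diffusions in \cite{BAG,DLZ}. In our setting there is only one random sign per vertex. Random collective limits for dense random rate networks are derived by methods of statistical physics in \cite{HF,Sherf}. Iterations driven by deterministic or randomly signed matrices are analysed in \cite{DLS,GJKP}. In \cite{GJKP}, weighted subgraph counts determine the dynamics for polynomial non-linearities. The limit laws in these two works are obtained for matrices of bounded operator norm.

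The delay is a real restriction. Our constants depend on it, and kernels without delay, such as the exponential kernel in the simulations of \cite{Stiefel}, are not covered. Also, for a general graph sequence we characterize the limit through an approximation with explicit error. We give closed equations only in the Gaussian case.

\section{Model and assumptions}

A graph $\G=(\V,\mathbb E)$ is directed and at most countable, has finite in-degrees, and may have loops. We write $j\to i$ if there is an edge from $j$ to $i$. An undirected edge counts as two directed ones. The following assumption is in force throughout.

\begin{assumption}[Coefficients]\label{ass}
\leavevmode
\begin{enumerate}
\item The interaction kernel $\varphi\in\mathcal C^\infty(\R)$ is not identically zero, and the delay $\tau:=\inf\operatorname{supp}\varphi$ is positive.
\item The transfer function $h\in\mathcal C^\infty(\R)$ and all of its derivatives are bounded, and $h(x)\ge c(1+|x|)^{-1/c}$ for some $c>0$.
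\end{enumerate}
\end{assumption}

\noindent
An example is the transfer function $h(x)=1+\frac2\pi\arctan x$ from \cite{Stiefel}.

\begin{definition}[Critical Hawkes process]\label{def}
Let $\G$ be a graph, let $d\ge1$, and let $(U_j)_{j\in\V}$ be independent and uniform on $\{-1,1\}$. The critical Hawkes process on $(\G,d)$ is the family of counting processes $(Z^i)_{i\in\V}$, started at $0$ and without common jumps, such that given the signs $Z^i$ has intensity $h(I^i_t)$, where
\begin{equation}\label{eq:I}
I^i_t=\frac1{\sqrt d}\sum_{j\to i}U_j\int_0^t\varphi(t-s)\,dZ^j_s .
\end{equation}
We call $I^i$ the input of $i$. For a tuple $S$ of distinct vertices, we write $Z^S=(Z^i)_{i\in S}$ and $I^S=(I^i)_{i\in S}$.
\end{definition}

\begin{remark}[Conventions]
The process is constructed in Section~\ref{ss:reform}. All laws are averaged over the signs. Random graphs and random vertices are independent of the signs and of the Poisson processes driving $Z$. The symbol $\Rightarrow$ denotes convergence in law, with the Skorohod topology for spike trains and locally uniform convergence for inputs.
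\end{remark}

\section{Results on the mean-field model}

\subsection{Sampling a network}

Our first result holds for each single graph. Its proof is in Section~\ref{ss:T1}.

\begin{theorem}[Balance and sampling]\label{T1}
Let Assumption~\ref{ass} hold and fix $T,K>0$ and $n\in\mathbb N$. Let $\G$ have in-degrees at most $Kd$, and let $(Z,I)$ be the critical Hawkes process on $(\G,d)$.
\begin{enumerate}
\item For all $m\ge0$, $p\ge1$ and $i\in\V$,
\[
\E\Big[\sup_{t\le T}|\partial_t^mI^i_t|^p\Big]+\E\Big[\sup_{t\le T}\Big|\frac1{\sqrt d}\sum_{j\to i}U_jh(I^j_t)\Big|^p\Big]\le C .
\]
\item Let $S$ consist of $n$ vertices and let $1\le k\le d$. Retain $S$, and retain every other vertex independently with probability $k/d$. Let $\G^{(k)}$ be the induced subgraph, and $(\widehat Z,\widehat I)$ the critical Hawkes process on $(\G^{(k)},k)$. Let $F$ be a measurable function of $n$ spike trains on $[0,T]$ with $|F|\le1$. Let $\Phi:\mathcal C([0,T])^n\to\R$ be bounded, with bounded Fr\'echet derivatives of all orders. Then
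\begin{equation}\label{eq:sampling}
\Big|\E\big[F(Z^S)\Phi(I^S)\big]-\E\big[F(\widehat Z^S)\Phi(\widehat I^S)\big]\Big|\le\frac Ck .
\end{equation}
In particular, the laws of $Z^S$ and $\widehat Z^S$ on $[0,T]$ differ by at most $C/k$ in total variation.
\end{enumerate}
The constants depend only on $h,\varphi,T,K$, and on $(m,p)$ or $(n,\Phi)$, respectively.
\end{theorem}

\begin{remark}[The rate is optimal]\label{rem:first}
On $[0,\tau]$ the $Z^j$ are independent Poisson processes of rate $h(0)$, independent of the signs. Hence the integrals in \eqref{eq:I} at time $t=2\tau$ are independent copies of a random variable $X$ with $\sigma^2:=\E[X^2]>0$. Suppose that $S=(i)$, where $i$ has in-degree $d$ and no loop. As $d\to\infty$, we get $\E[\cos I^i_{2\tau}]\to e^{-\sigma^2/2}$, whereas
\[
\E[\cos\widehat I^i_{2\tau}]\to\exp\big(k\,\E[\cos(X/\sqrt k)-1]\big)=e^{-\sigma^2/2}\Big(1+\frac{\E[X^4]}{24k}+O(k^{-2})\Big).
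\]
\end{remark}

\subsection{Convergent graph sequences}

A \emph{motif} is a finite graph $H$ with $n$ distinct, ordered roots, in which every vertex has a directed path to a root. An \emph{embedding} of $H$ into $(\G,S)$ is an injective map of vertices which sends the roots to $S$, in order, and preserves both edges and non-edges. The density of $H$ is
\[
t(H;\G,d,S):=d^{-(|H|-n)}\,\#\{\text{embeddings of $H$ into $(\G,S)$}\},
\]
where $|H|$ is the number of vertices. These are rooted versions of the densities used in \cite{Frenkel} for graphs of intermediate degree. If in-degrees are at most $Kd$, the density is at most $K^{|H|-n}$. The next theorem and its corollaries are proved in Section~\ref{ss:T2}.

\begin{theorem}[Mean-field limit in the critical case]\label{T2}
Let Assumption~\ref{ass} hold and let $d_N\to\infty$. Let $\G_N$ be graphs with in-degrees at most $Kd_N$, and let $S_N$ be $n$-tuples of distinct vertices. Both may be random. Assume that
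\begin{equation}\label{eq:conv}
t_\infty(H):=\lim_{N\to\infty}\E\big[t(H;\G_N,d_N,S_N)\big]
\end{equation}
exists for every motif $H$. Then, for the critical Hawkes processes on $(\G_N,d_N)$, the pair $(Z^{S_N},I^{S_N})$ converges in law, and $Z^{S_N}$ converges in total variation on bounded time intervals. The limit depends only on $h$, $\varphi$ and $t_\infty$.
\end{theorem}

\noindent
Since the densities are bounded, \eqref{eq:conv} always holds along a subsequence.

Graphs $\G_N$ on $N$ vertices \emph{converge as dense graphs} if, for every $\ell$, the subgraph induced by $\ell$ uniformly chosen vertices converges in law. For simple undirected graphs, this is convergence to a graphon \cite{Lovasz}.

\begin{corollary}[Dense graphs]\label{cor:dense}
Let $d_N=N$.
\begin{enumerate}
\item If deterministic graphs $\G_N$ converge as dense graphs, then the empirical measure $\frac1N\sum_i\delta_{(Z^i,I^i)}$ converges in law. The law of the limit depends on the graphs only through their limit.
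\item Let $\G_N$ be the $q$-Erd\H{o}s-R\'enyi graph of \cite{Stiefel}, in which each ordered pair is an edge independently with probability $q$. Then 1.\ applies to almost every realization, always with the same limit. Averaged over the graph, the law of $(Z^1,\dots,Z^n)$ on $[0,T]$ converges in total variation with error $O(N^{-1/2})$.
\end{enumerate}
\end{corollary}

\noindent
Thus the edges need not be random. For example, the Paley graphs are quasi-random \cite{CGW}, and so they have the same critical limit as simple undirected Erd\H{o}s-R\'enyi graphs with $q=\frac12$.

The limit can also be obtained from a system without spikes. Take independent standard normal variables $\xi_j$ and Brownian motions $B^j$, and consider on $(\G,d)$ the equations
\begin{equation}\label{eq:gauss}
\widetilde I^i_t=\frac1{\sqrt d}\sum_{j\to i}\int_0^t\varphi(t-s)\Big(\xi_j\,h(\widetilde I^j_s)\,ds+\sqrt{h(\widetilde I^j_s)}\,dB^j_s\Big).
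\end{equation}
They are solved uniquely on successive intervals of length $\tau$.

\begin{corollary}[Diffusion approximation]\label{cor:gauss}
Let $(\G_N,d_N,S_N)$ be deterministic and as in Theorem~\ref{T2}. Then $\widetilde I^{S_N}$ converges in law to the same limit as $I^{S_N}$.
\end{corollary}

\begin{remark}[Spatial networks]
Let $D\subset\R^\nu$ be bounded, with a boundary of measure zero. On $N^{-1}\mathbb Z^\nu$, let $y\to x$ if $y-x\in D$, and take $d_N=N^\nu$ and $S_N=(0)$. The motif densities are Riemann sums of bounded, compactly supported, almost everywhere continuous functions, so they converge. Now \eqref{eq:gauss} is the lattice discretization of the formal neural field equation
\[
I_t(x)=\int_0^t\int_{x+D}\varphi(t-s)\Big(h(I_s(y))\,\xi(dy)\,ds+\sqrt{h(I_s(y))}\,W(dy,ds)\Big),
\]
with spatial white noise $\xi$ and space-time white noise $W$. The integrand anticipates $\xi$. Nevertheless, Corollary~\ref{cor:gauss} shows that the discretized field at $x=0$ converges in law, and that its limit is the mean-field limit of the spiking network.
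\end{remark}

\subsection{Regular graphs}

In this subsection, $\G_N$ is a deterministic graph on $N$ vertices without loops, in which all in- and out-degrees equal $d=d_N\to\infty$. Here $N$ may run through a subsequence. Let $o$ be a uniformly chosen vertex, and let $j,j'$ be independent, uniformly chosen in-neighbours of $o$. Define
\[
c(i,i'):=\frac1d\,\#\{l: l\to i,\ l\to i'\},\qquad \Delta_N:=\E[c(j,j')],
\]
and let $r_N(i)$ be the fraction of in-neighbours of $i$ which are also out-neighbours of $i$.

We first state the \emph{mean-field equations with reciprocity} $r\in[0,1]$. The unknowns are a mean $M^b(t)$ and a covariance $\Sigma^b(t,t')$ for every continuous external input $b:[0,\infty)\to\R$. Let $\bar I$ be the Gaussian process with mean $M^0$ and covariance $\Sigma^0$. Write $h_s,h'_s,h''_s$ for the values of $h,h',h''$ at $b_s+\bar I_s$. The response to a spike at time $v$ is
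\[
(\dot M_v,\dot\Sigma_v):=\frac{d}{du}\Big|_{u=0}\big(M^{u\varphi(\cdot-v)},\Sigma^{u\varphi(\cdot-v)}\big).
\]
The equations are
\begin{align}
\Sigma^b(t,t')&=\int_0^t\!\int_0^{t'}\varphi(t-s)\varphi(t'-s')\,\E[h_sh_{s'}]\,ds'ds\notag\\
&\qquad+\int_0^{t\wedge t'}\varphi(t-s)\varphi(t'-s)\,\E[h_s]\,ds,\label{eq:Sigma}\\
M^b(t)&=r\int_0^t\varphi(t-s)\int_0^s\Big(\dot M_v(s)\,\E[h_vh'_s]+\dot\Sigma_v(v,s)\,\E[h'_vh'_s]\notag\\
&\hspace{11em}+\tfrac12\dot\Sigma_v(s,s)\,\E[h_vh''_s]\Big)dv\,ds .\label{eq:M}
\end{align}

\begin{remark}[Solving the equations]\label{rem:solve}
The unknowns vanish for times up to $\tau$. For times up to $a+\tau$, the right-hand sides involve only times up to $a$. The equations therefore have a unique solution, which is found recursively. At each step, $\Sigma^b$ is a smooth covariance, since it is the second moment kernel of $\int\varphi(\cdot-s)dZ_s$ for a Cox process $Z$ with intensity $(h_s)$. The recursion also shows that $b\mapsto(M^b,\Sigma^b)$ is differentiable with bounded derivative, for the supremum norms on a bounded time interval. Finally, $\dot M_v(s)=\dot\Sigma_v(s,s')=0$ for $s,s'\le v$.
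\end{remark}

\begin{theorem}[Independence and Gaussian inputs]\label{T3}
Let Assumption~\ref{ass} hold, let $\G_N$ be as above, and let $(Z,I)$ be the critical Hawkes process on $(\G_N,d_N)$.
\begin{enumerate}
\item The variance of $\frac1N\sum_if(Z^i,I^i)$ tends to $0$ for all bounded continuous $f$ if and only if $d_N/N\to0$.
\item If $h$ is not constant and $I^o$ converges in law to a Gaussian process, then $\Delta_N\to0$.
\item Conversely, let $\Delta_N\to0$, and let $r_N(o)\to r$ in probability for a constant $r$. Then $(Z^o,I^o)\Rightarrow(\bar Z,\bar I)$, where $\bar I$ is the Gaussian process determined by \eqref{eq:Sigma} and \eqref{eq:M}. Given $\bar I$, the process $\bar Z$ is Poisson with intensity $h(\bar I)$. The empirical measure converges in probability to the law of $(\bar Z,\bar I)$.
\end{enumerate}
\end{theorem}

\noindent
The proof is in Section~\ref{ss:T3}.

\begin{remark}[Three regimes]
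We will see that $\Delta_N\ge d_N/N$. For non-constant $h$, this leaves three kinds of behaviour. On dense regular graphs, the empirical measure stays random. On a ring where each vertex is joined to its $d=o(N)$ nearest neighbours, the empirical measure concentrates, but $\Delta_N\to\frac23$ and the inputs are not asymptotically Gaussian. On the hypercube $\{0,1\}^d$ we have $\Delta_N\le3/d$, and the limit is Gaussian with $r=1$. The condition $\Delta_N\to0$ is an analogue of the four-cycle condition for asymptotic normality of quadratic statistics on graphs \cite{BDM}.
\end{remark}

\begin{remark}[Reciprocal edges shift the balance]
For $r=0$ we have $M^0=0$, and \eqref{eq:Sigma} is the spiking version of the equation in \cite{SCS}. In models with correlated edge weights, reciprocity produces a memory term \cite{MPC,Sherf}. Here it produces a deterministic mean. To see that this mean can be non-zero, replace $\varphi$ by $\varepsilon\varphi$ and assume $h''(0)=0$. As $\varepsilon\to0$, the recursion gives $\dot\Sigma_v=O(\varepsilon^3)$, $\dot M_v=O(\varepsilon^5)$ and
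\[
\dot\Sigma_v(v,s)=\varepsilon^3h(0)h'(0)\,\varphi^{*2}(s-v)\int_0^v\varphi(u)\,du+o(\varepsilon^3),
\]
where $*$ denotes convolution. Therefore
\[
M^0(t)=r\,\varepsilon^4\,h(0)h'(0)^3\int_0^t\varphi^{*4}(s)\,ds+o(\varepsilon^4).
\]
For $r>0$, $h=1+\frac2\pi\arctan$, $\varphi\ge0$ and $t>4\tau$, this is positive when $\varepsilon$ is small. The reason is that the spikes of a neuron return to it along reciprocal edges. This correlates its rate with its own sign at order $d^{-1/2}$, and these correlations add up in \eqref{eq:drift}.
\end{remark}

\section{Proofs}

In Section~\ref{ss:reform} we construct the process so that it depends smoothly on the synaptic weights. Section~\ref{ss:weights} contains the central estimates, which bound derivatives in the weights uniformly over all graphs. The three theorems are proved in Sections~\ref{ss:T1}--\ref{ss:T3}. We fix $T$ and put $R:=\lceil T/\tau\rceil$. Constants $C$ may change from line to line, and never depend on the graph or on $d$.

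\subsection{Reformulation and smoothness}\label{ss:reform}

A \emph{network} is a graph together with a rate function $\kappa_j(t,x)$ at each vertex. The rate functions are taken from a fixed finite set, on which constants may depend. Each of them is either the constant $1$ or of the form $h(b_t+x)$ with $b$ smooth. Given weights $w\in\R^\V$ and independent unit rate Poisson processes $Y_j$, consider
\begin{equation}\label{eq:tc}
\begin{aligned}
Z^j_t&=Y_j(\Lambda^j_t),&\Lambda^j_t&=\int_0^t\kappa_j(s,I^j_s)\,ds,\\
X^j_t&=\int_0^t\varphi(t-s)\,dZ^j_s,\qquad&I^i_t&=\sum_{j\to i}w_jX^j_t .
\end{aligned}
\end{equation}
All inputs vanish on $[0,\tau]$, and the inputs on $[0,a]$ determine those on $[0,a+\tau]$. So there is a unique solution. This is the time-change construction of the Hawkes process with intensities $\kappa_j(t,I^j_t)$; see \cite[Chapter 6]{EK} and \cite[Section 4.2]{Stiefel}. Definition~\ref{def} is the case $\kappa_j=h$, $w_j=U_j/\sqrt d$.

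The \emph{ball} around $S$ is the rooted subgraph induced by the vertices which have a directed path of length at most $R$ to $S$. The recursion shows that $(Z^S,I^S)$ on $[0,T]$ does not change if the graph is replaced by this ball. In our estimates we may thus assume that graphs are finite.

Let $Q$ be the law of a unit rate Poisson process on $[0,T]$. We identify a spike train $z$ with its set of jump times, and put
\[
\mathcal E(z,\lambda):=\exp\Big(T-\int_0^T\lambda_s\,ds\Big)\prod_{v\in z}\lambda_v .
\]
Given $w$, the law of $Z$ on $[0,T]$ has density $\prod_j\mathcal E(z_j,\kappa_j(\cdot,I^j))$ with respect to $Q^{\otimes\V}$ \cite[Chapter VI]{Bremaud}. Let $\E^*$ refer to the network in which $\kappa_i$ is replaced by $1$ for $i\in S$, so that $Z^S=Y_S$. Then, for integrable $f$,
\begin{equation}\label{eq:girsanov}
\E\big[f(Z^S,I^S)\big]=\E^*\Big[f(Y_S,I^S)\prod_{i\in S}\mathcal E\big(Y_i,\kappa_i(\cdot,I^i)\big)\Big].
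\end{equation}

Write $\partial_l=\partial/\partial w_l$. For a smooth function $g=g_t(w)$ and $A\subset\V$, put
\[
|g|_{m,A,a}:=\max_\alpha\sup_{t\le a}|\partial^\alpha g_t(w)|,
\]
where $\partial^\alpha$ runs over the derivatives of orders $0,\dots,m$ in $t$ and $(w_l)_{l\in A}$. With $s_1<s_2<\dots$ the jump times of $Z^j$, define the linear response of vertex $j$ by
\[
(\mathcal R_jg)_t:=\sum_\ell\frac{\varphi'(t-s_\ell)}{\kappa_j(s_\ell,I^j_{s_\ell})}\int_0^{s_\ell}\partial_x\kappa_j(s,I^j_s)\,g_s\,ds .
\]
If $g$ vanishes on $[0,a]$, then $\mathcal R_jg$ vanishes on $[0,a+\tau]$.

\begin{lemma}\label{l:smooth}
For almost every realization of $Y$, the functions $I^j_t$ and $X^j_t$ are smooth in $(t,w)$, and $\partial_lX^j=\mathcal R_j\partial_lI^j$. If $g$ is smooth, so is $\mathcal R_jg$. For each $m$ there is $C$ such that, for all $A$ and $a\le T$,
\begin{align}
|X^j|_{m,A,a+\tau}&\le C\,Y_j(C)\,\big(1+|I^j|_{m,A,a}\big)^C,\label{eq:Xbound}\\
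|\mathcal R_jg|_{m,A,T}&\le C\,Y_j(C)\,\big(1+|I^j|_{m,A,T}\big)^C\,|g|_{m,A,T}.\label{eq:Rbound}
\end{align}
\end{lemma}

\begin{proof}
Let $e_1<e_2<\dots$ be the jump times of $Y_j$. Then $\Lambda^j_{s_\ell}=e_\ell$ and $X^j_t=\sum_\ell\varphi(t-s_\ell)$. Suppose that the inputs are smooth for $t<a$, and let $0<a'<a$ and $t<a'+\tau$. Since $\kappa_j>0$, the implicit function theorem shows that $s_\ell$ is smooth on the open set $\{w:e_\ell<\Lambda^j_{a'}\}$, with
\begin{equation}\label{eq:ds}
\partial_ls_\ell=-\frac{1}{\kappa_j(s_\ell,I^j_{s_\ell})}\int_0^{s_\ell}\partial_x\kappa_j(s,I^j_s)\,\partial_lI^j_s\,ds .
\end{equation}
For $w$ outside this set we have $e_\ell>\Lambda^j_{(t-\tau)^+}$, so $\varphi(t-s_\ell)$ vanishes near $(t,w)$. As $\kappa_j$ is bounded, only finitely many $\ell$ contribute. Hence all $X^j$, and with them all inputs, are smooth for $t<a+\tau$. Smoothness for all times follows by induction. The same argument applies to $\mathcal R_jg$, and \eqref{eq:ds} gives the formula for $\partial_lX^j$.

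For $t\le a+\tau$, only terms with $s_\ell\le a$ contribute to $X^j_t$ and its derivatives, and there are at most $Y_j(C)$ of them. Differentiating \eqref{eq:ds}, we see that the derivatives of $s_\ell$ of orders $1,\dots,m$ are polynomials in $1/\kappa_j(s_\ell,I^j_{s_\ell})$ and in the derivatives of $\Lambda^j$ of order at most $m$ at $(s_\ell,w)$. By Assumption~\ref{ass}.2, all of these are bounded by a polynomial in $|I^j|_{m,A,a}$. The chain and product rules now give \eqref{eq:Xbound} and \eqref{eq:Rbound}.
\end{proof}

\subsection{Estimates for random synaptic weights}\label{ss:weights}

From now on the weights take values in $[-1,1]$, and are independent of each other and of $Y$. Put
\[
\mu_j:=|\E[w_j]|+\E[w_j^2],\qquad \mu(j_1,\dots,j_\ell):=\prod_{j\in\{j_1,\dots,j_\ell\}}\mu_j ,
\]
where a repeated vertex contributes only one factor. The law of the weights is \emph{$L$-admissible} if $\sum_{j\to i}\mu_j\le L$ for all $i$. In this case, for every $i$,
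\begin{equation}\label{eq:count}
\sum_{j_\ell\to i}\mu(j_1,\dots,j_\ell)\le(L+\ell)\,\mu(j_1,\dots,j_{\ell-1}).
\end{equation}
If $\ell$ of the weights are replaced by constants in $[-1,1]$, the new law is $(L+2\ell)$-admissible. This stability is the reason for working with all admissible laws at once.

\begin{definition}
Let $\mathcal G$ be a family of functions $g=g_t(w,Y)$ which are smooth in $(t,w)$. Each belongs to some network, and the networks may differ. The family is \emph{tame on $[0,a]$} if, for all $m,p,L$,
\[
\sup\E\big[|g|^p_{m,A,a}\big]<\infty .
\]
The supremum is over $g\in\mathcal G$, over sets $A$ of at most $m$ vertices, and over all $L$-admissible laws. \emph{Tame} means tame on $[0,T]$.
\end{definition}

\noindent
Functions which do not depend on $t$ are included. The weights form a tame family. Tameness is preserved by derivatives, by sums and products with a bounded number of terms, and by composition with $h$.

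The second part of the next lemma is an elementary counterpart of the continuity of the Skorohod integral on Malliavin--Sobolev spaces \cite[Section 1.5]{Nualart}. Its proof loses derivatives. Because of the delay, we need to apply it only finitely often.

\begin{lemma}\label{l:sum}
Let $\mathcal G$ be tame on $[0,a]$.
\begin{enumerate}
\item For all $\ell$ and $L$ there is $C$ such that
\[
\big|\E[w_{j_1}\cdots w_{j_\ell}\,g_t]\big|\le C\,\mu(j_1,\dots,j_\ell)
\]
for all $g\in\mathcal G$, $t\le a$, vertices $j_1,\dots,j_\ell$ and $L$-admissible laws.
\item The family of all sums $\sum_{j\to i}w_jg^j$, where the $g^j\in\mathcal G$ belong to a common network, is tame on $[0,a]$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Repeated factors can be absorbed into $g$. So assume that the elements of $A=\{j_1,\dots,j_\ell\}$ are distinct. For a smooth function $f$ of one variable,
\[
\E[w_jf(w_j)]=\E[w_j]\,f(0)+\int_0^1\E\big[w_j^2f'(\theta w_j)\big]\,d\theta .
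\]
The right-hand side integrates $f$ and $f'$ against two signed measures on $[-1,1]$ whose total variations add up to $\mu_j$. Fix $Y$ and the weights outside $A$, and apply this identity to each $w_j$, $j\in A$. By Fubini's theorem,
\[
\big|\E[w_{j_1}\cdots w_{j_\ell}g_t]\big|\le\mu(j_1,\dots,j_\ell)\max_{A'\subset A}\ \sup_{u\in[-1,1]^A}\E\Big[\big|(\partial_{A'}g_t)|_{w_A=u}\big|\Big],
\]
where $\partial_{A'}=\prod_{j\in A'}\partial_j$. The last expectation is taken under an $(L+2\ell)$-admissible law, so it is bounded.

2. For even $p$ and $t\le a$, part 1 and \eqref{eq:count} give
\[
\E\Big[\Big(\sum_{j\to i}w_jg^j_t\Big)^p\Big]=\sum_{j_1,\dots,j_p\to i}\E\big[w_{j_1}\cdots w_{j_p}\,g^{j_1}_t\cdots g^{j_p}_t\big]\le C(L+p)^p .
\]
A derivative $\partial^\alpha$ of order $m$ of the sum equals $\sum_{j\to i}w_j\partial^\alpha g^j_t$, plus at most $m$ derivatives of individual $g^j_t$. So every derivative has bounded moments, uniformly in $t\le a$. The inequality $\sup_{t\le a}|f_t|\le|f_0|+\int_0^a|\partial_tf_t|\,dt$ moves the supremum inside the expectation.
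\end{proof}

\begin{proposition}\label{p:tame}
The families $\{I^i\}$ and $\{X^i\}$, taken over all vertices of all networks, are tame.
\end{proposition}

\begin{proof}
Both vanish on $[0,\tau]$. Suppose that $\{I^i\}$ is tame on $[0,a]$, where $a\le T$. By \eqref{eq:Xbound} and H\"older's inequality, $\{X^i\}$ is tame on $[0,a+\tau]$. By Lemma~\ref{l:sum}.2, so is $\{I^i\}$.
\end{proof}

\noindent
By \eqref{eq:Rbound}, the operators $\mathcal R_j$ therefore map tame families to tame families.

In a sparse graph, about $d^R$ vertices can influence $I^i$. A uniform bound for each of them is not enough for Lindeberg's method. We need bounds which are summable.

\begin{proposition}[Total influence]\label{p:infl}
Let $S$ consist of $n$ vertices. Let $\Psi(y,x)$ be a measurable function of $n$ spike trains $y$ on $[0,T]$ and of $x\in\mathcal C([0,T])^n$. Assume that it is smooth in $x$, with
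\begin{equation}\label{eq:Psi}
\sup_x\|D_x^m\Psi(y,x)\|\le c_m^{1+|y|},\qquad m\ge0,
\end{equation}
where $|y|$ is the number of spikes. For fixed $(c_m)$, the functions $G:=\Psi(Y_S,I^S)$ form a tame family. For an $L$-admissible law, put
\[
\iota_l:=\sum_{i\in S}\ \sum_{\ell=0}^R\ \sum_{l\to j_\ell\to\dots\to j_1\to i}\ \prod_{j\in\{j_1,\dots,j_\ell\}\setminus\{l\}}\mu_j ,
\]
where the term $\ell=0$ is $1_{l\to i}$. Then, for $m\ge1$ and all vertices $l$,
\[
\sup_{|u|\le1}\Big|\E\big[(\partial_l^mG)|_{w_l=u}\big]\Big|\le C\iota_l,\qquad\text{and}\qquad\sum_l\mu_l\iota_l\le C .
\]
Here $C$ depends on $\Psi$ only through $(c_m)$, and on the law only through $L$.
\end{proposition}

\begin{proof}
Since $|Y_S|$ has all exponential moments, the chain rule and Proposition~\ref{p:tame} show that $G$ is tame. Likewise, $D_i\Psi(Y_S,I^S)[g]$ is tame for tame $g$, where $D_i$ is the derivative in the component $x_i$. By Lemma~\ref{l:smooth},
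\[
\partial_lI^i=1_{l\to i}\,X^l+\sum_{j\to i}w_j\,\mathcal R_j\partial_lI^j .
\]
We iterate this identity. Each $\mathcal R_j$ delays by $\tau$, so the remainder vanishes on $[0,T]$ after $R+1$ steps. Hence
\[
\partial_lG=\sum_{i\in S}\sum_{\ell=0}^R\ \sum_{l\to j_\ell\to\dots\to j_1\to i}w_{j_1}\cdots w_{j_\ell}\ D_i\Psi(Y_S,I^S)\big[\mathcal R_{j_1}\cdots\mathcal R_{j_\ell}X^l\big].
\]
The last factors form a tame family, and they still do after absorbing those $w_{j_a}$ with $j_a=l$. The remaining weights commute with $\partial_l^{m-1}$. Now apply Lemma~\ref{l:sum}.1 to each term, under the $(L+2)$-admissible law with $w_l=u$. This gives the first bound. For the second,
\[
\sum_l\mu_l\iota_l=\sum_{i\in S}\sum_{\ell=0}^R\ \sum_{j_{\ell+1}\to\dots\to j_1\to i}\mu(j_1,\dots,j_{\ell+1})\le n\sum_{\ell=0}^R(L+\ell+1)^{\ell+1},
\]
by repeated use of \eqref{eq:count}.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}\label{ss:T1}

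\begin{proof}
{\bf Proof of 1.:} The weights $w_j=U_j/\sqrt d$ have $\mu_j=1/d$, so their law is $K$-admissible. Apply Proposition~\ref{p:tame}, and Lemma~\ref{l:sum}.2 with $g^j=h(I^j)$.

\medskip\noindent
{\bf Proof of 2.:} Let $\eta_j$ be the indicator that $j$ is retained, and put $\widehat w_j:=\eta_jU_j/\sqrt k$. A vertex of weight zero can be deleted without affecting the others. So the network on $\G$ with weights $\widehat w$ produces $(\widehat Z^S,\widehat I^S)$. By \eqref{eq:girsanov}, the two expectations in \eqref{eq:sampling} are the values of $\E^*[G]$ under the laws of $w$ and of $\widehat w$, where
\[
G=\Psi(Y_S,I^S),\qquad\Psi(y,x)=F(y)\,\Phi(x)\prod_{i\in S}\mathcal E\big(y_i,h(x_i)\big).
\]
This $\Psi$ satisfies \eqref{eq:Psi}, with constants which do not depend on $F$.

We replace $w_l$ by $\widehat w_l$ one vertex at a time, beginning with the vertices outside $S$. During this stage all $\mu_j$ equal $1/d$. So every intermediate law is $K$-admissible, and the numbers $\iota_l$ stay the same. The variables $w_l$ and $\widehat w_l$ are symmetric, with second moment $1/d$ and fourth moment at most $1/(dk)$. Taylor's formula reads
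\[
G|_{w_l=u}=\sum_{m=0}^3\frac{u^m}{m!}(\partial_l^mG)|_{w_l=0}+\frac{u^4}6\int_0^1(1-\theta)^3(\partial_l^4G)|_{w_l=\theta u}\,d\theta .
\]
The polynomial part has the same expectation for $u=w_l$ and $u=\widehat w_l$. In the remainder, we first integrate over $Y$ and the other weights, and use Proposition~\ref{p:infl}. Thus the replacement at $l$ changes $\E^*[G]$ by at most $C\iota_l/(dk)=C\mu_l\iota_l/k$. These errors add up to at most $C/k$.

It remains to replace $U_i/\sqrt d$ by $U_i/\sqrt k$ for the $n$ vertices $i\in S$. Both variables are centred, and all laws involved are $(K+2n)$-admissible. Since $G$ is tame, Taylor's formula with a second order remainder bounds each change by $C(1/d+1/k)\le2C/k$.
\end{proof}

\subsection{Proof of Theorem~\ref{T2} and Corollaries~\ref{cor:dense} and~\ref{cor:gauss}}\label{ss:T2}

\begin{proof}[Proof of Theorem~\ref{T2}]
Fix $k$, take $N$ so large that $d_N\ge k$, and put $\rho=k/d_N$. Let $\mathcal B_N$ be the ball around $S_N$ in $\G_N^{(k)}$. We first show that its isomorphism class converges in total variation. Counting shortest paths to $S_N$ gives
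\begin{equation}\label{eq:ball}
\E|\mathcal B_N|\le n\sum_{\ell=0}^R(Kk)^\ell .
\end{equation}
Let $H$ be a motif in which every vertex has distance at most $R$ to the roots, and let $H^\circ$ be the set of vertices with distance less than $R$. For an embedding $f$ of $H$ into $(\G_N,S_N)$, let $\partial f$ be the set of vertices outside $f(H)$ with an edge to $f(H^\circ)$. Then $f$ is an isomorphism onto $\mathcal B_N$ if and only if all of $f(H)$ and none of $\partial f$ is retained. With $\operatorname{aut}(H)$ the number of automorphisms fixing the roots, the binomial theorem gives
\begin{align*}
\operatorname{aut}(H)\,\Pb(\mathcal B_N\cong H)&=\E\Big[\sum_f\rho^{|H|-n}(1-\rho)^{|\partial f|}\Big]\\
&=\sum_{\ell\ge0}\frac{(-1)^\ell}{\ell!}\,k^{|H|-n+\ell}\sum_{H'}\E\big[t(H';\G_N,d_N,S_N)\big].
\end{align*}
Here $H'$ runs over the finitely many motifs which contain $H$ as an induced subgraph and have $\ell$ further labelled vertices, each with an edge to $H^\circ$. Since $|\partial f|\le K|H|d_N$, the inner sum is at most $K^{|H|-n}(K|H|)^\ell$. By dominated convergence, $\Pb(\mathcal B_N\cong H)$ converges to a limit which depends only on $k$ and $t_\infty$. Together with the tightness provided by \eqref{eq:ball}, this gives convergence in total variation.

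The conditional law of $(\widehat Z^{S_N},\widehat I^{S_N})$ on $[0,T]$ depends only on $k$ and on the class of $\mathcal B_N$. So the second expectation in \eqref{eq:sampling} converges as $N\to\infty$, uniformly in $|F|\le1$. For random $(\G_N,S_N)$, the bound \eqref{eq:sampling} follows by conditioning. As $k$ is arbitrary, $\E[F(Z^{S_N})\Phi(I^{S_N})]$ is a Cauchy sequence, uniformly in $|F|\le1$, and
\[
\lim_{N\to\infty}\E\big[F(Z^{S_N})\Phi(I^{S_N})\big]=\lim_{k\to\infty}\lim_{N\to\infty}\E\big[F(\widehat Z^{S_N})\Phi(\widehat I^{S_N})\big].
\]
The right-hand side depends on the graphs only through $t_\infty$. Taking $\Phi=1$, we obtain convergence of the spike trains in total variation. The inputs are tight by Theorem~\ref{T1}.1. The products $F\Phi$, for all $T$, determine the joint law, so the pair converges.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
1. Let $S_N=(i_1,\dots,i_n)$ be uniform among tuples of distinct vertices. Up to an error $O(1/N)$, the expected density of $H$ is the probability that $|H|$ uniformly chosen, ordered vertices induce $H$. So Theorem~\ref{T2} applies for every $n$. For bounded continuous $f_1,\dots,f_n$,
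\[
\E\Big[\prod_{a=1}^n\frac1N\sum_if_a(Z^i,I^i)\Big]=\E\Big[\prod_{a=1}^nf_a(Z^{i_a},I^{i_a})\Big]+O(1/N)
\]
therefore converges. The case $n=1$ gives tightness of the empirical measures, and these moments identify the law of the limit.

2. Erd\H{o}s-R\'enyi graphs converge almost surely as dense graphs, by the bounded differences inequality for subgraph counts. For the rate, let $\pi_N$ be the averaged law of $(Z^1,\dots,Z^n)$ on $[0,T]$, and let $\pi_\infty$ be its limit from Theorem~\ref{T2}. The graph $\G_N^{(k)}$ is a $q$-Erd\H{o}s-R\'enyi graph on $n+\mathrm{Bin}(N-n,k/N)$ vertices. Let $\pi^{(k)}$ be the law of $\widehat Z^S$ when this number is replaced by $n+\mathrm{Poi}(k)$. The laws $\mathrm{Bin}(\ell,\rho)$ and $\mathrm{Poi}(\ell\rho)$ have total variation distance at most $\rho$ \cite{BH}, and changing the Poisson mean from $k-nk/N$ to $k$ costs at most $nk/N$. So Theorem~\ref{T1} gives
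\[
\|\pi_N-\pi^{(k)}\|_{TV}\le C/k+Ck/N,\qquad N\ge k.
\]
Letting $N\to\infty$, we also get $\|\pi_\infty-\pi^{(k)}\|_{TV}\le C/k$. Now choose $k=\sqrt N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
For given $(\G,d,S)$, let $\G[\ell]$ be the graph on $\V\times\{1,\dots,\ell\}$ with $(j,a)\to(i,a')$ if and only if $j\to i$. We use the scale $\ell d$ and the roots $S\times\{1\}$. All copies of $i$ have the same input $I^i$. By \eqref{eq:tc} and integration by parts,
\[
I^i_t=\frac1{\sqrt d}\sum_{j\to i}\int_0^t\varphi'(t-s)\,J_j\Big(\int_0^sh(I^j_v)\,dv\Big)ds,
\]
where $J_j(u):=\ell^{-1/2}\sum_{a=1}^\ell U_{j,a}Y_{j,a}(u)$. Because of the delay, this expresses $I^S$ on $[0,T]$ as a function of finitely many $J_j$, which is continuous at continuous paths. As $\ell\to\infty$, the $J_j$ converge jointly in law to $u\mapsto\xi_ju+\beta_j(u)$, where the $\beta_j$ are independent Brownian motions, independent of $\xi$. To see this, apply the functional central limit theorem to the compensated Poisson processes, given the signs. By Knight's theorem, the orthogonal martingales $\int\sqrt{h(\widetilde I^j)}\,dB^j$ are time changes of such $\beta_j$. Hence the input $I^S$ on $\G[\ell]$ converges in law to the solution $\widetilde I^S$ of \eqref{eq:gauss} on $\G$.

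Embeddings of $H$ into $\G[\ell]$ whose projection to $\V$ is injective contribute exactly $t(H;\G,d,S)$ to the density of $H$. The others contribute $O(1/d)$, uniformly in $\ell$. Indeed, when the vertices of $H$ are placed one by one, starting from the roots, one of them has at most $|H|\ell$ possible images instead of $Kd\ell$. So for any $\ell_N$, the sequence $\G_N[\ell_N]$ has the same $t_\infty$ as $\G_N$. Choose $\ell_N$ so large that the law of the inputs at the roots of $\G_N[\ell_N]$ is within Prohorov distance $1/N$ of the law of $\widetilde I^{S_N}$, and apply Theorem~\ref{T2}.
\end{proof}

\subsection{Proof of Theorem~\ref{T3}}\label{ss:T3}

The matrix $P(i,j):=1_{j\to i}/d$ is doubly stochastic, so its operator norm is $1$. In terms of the Hilbert--Schmidt norm, the definitions give
\begin{equation}\label{eq:HS}
\frac dN\|P\|^2_{HS}=1,\qquad\frac dN\|P^\ell\|^2_{HS}\le\frac dN\|P^2\|_{HS}^2=\Delta_N\quad(\ell\ge2).
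\end{equation}
In particular, $d/N\le\Delta_N\le1$.

We compute motif densities by the following \emph{exploration}. Fix a spanning forest of $H$, with one tree for each root, in which every non-root vertex has an edge to its parent. Map the roots to $S$. Then successively map each vertex $u$ to a uniformly chosen in-neighbour $j_u$ of the image of its parent. The density of $H$ is the probability that $u\mapsto j_u$ is an embedding. If the image of a root is uniform, then so is every $j_u$ in its tree.

\begin{proof}[Proof of Theorem~\ref{T3}]
{\bf Proof of 1.:} Let $d/N\to0$. We compare $\G_N$, rooted at two distinct uniform vertices, with the disjoint union of two copies of $\G_N$, rooted at one uniform vertex in each copy. Up to an error $O(1/N)$, we may choose the two roots in $\G_N$ independently. The two trees of the exploration are then independent. The probability that a vertex of one is equal or adjacent to a vertex of the other is at most $|H|^2(2d+1)/N$. Outside this event, the exploration gives an embedding into $\G_N$ if and only if it gives one into the disjoint union. So the expected densities differ by $o(1)$. By Theorem~\ref{T2}, every subsequence has a further subsequence along which the law at the two roots converges to a product measure. Hence the variances tend to $0$.

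Conversely, by Remark~\ref{rem:first} and regularity, $\frac1N\sum_iI^i_{2\tau}$ has variance $\sigma^2d/N$. By Theorem~\ref{T1}.1, truncating $I^i_{2\tau}$ at a high level changes this average by a uniformly small amount in $L^2$. So if the variances vanish for all bounded continuous $f$, then $d/N\to0$.

\medskip\noindent
{\bf Proof of 2.:} Put
\[
a_N:=\frac1d\sum_{j\to o}h(I^j_{2\tau}).
\]
We show that a Gaussian limit forces $\operatorname{Var}(a_N)\to0$, and that this forces $\Delta_N\to0$. As $a_N$ is bounded, it suffices to consider subsequences along which $a_N\Rightarrow a_\infty$.

For a bounded function $g$ on $[0,3\tau]$, let $J(g):=\sum_{j\to o}w_j\int g\,dZ^j$, where $w_j=U_j/\sqrt d$. Split $J(g)$ into its martingale part and its drift, and use Theorem~\ref{T1}.1 for the latter. This gives
\begin{equation}\label{eq:J}
\E[J(g)^2]\le C\int_0^{3\tau}g_s^2\,ds .
\end{equation}
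For $0<\varepsilon\le\tau$, let $g_\varepsilon=\varepsilon^{-1/2}1_{(2\tau,2\tau+\varepsilon]}$. Condition on $o$, the signs and the past up to time $2\tau$. Because of the delay, the increments of the $Z^j$ over $(2\tau,2\tau+\varepsilon]$ are then independent Poisson variables with means $\lambda_j=\int_{2\tau}^{2\tau+\varepsilon}h(I^j_s)\,ds$. Therefore, for fixed $u\in\R$,
\[
\E\big[e^{iuJ(g_\varepsilon)}\big]=\E\Big[\exp\sum_{j\to o}\lambda_j\big(e^{iuw_j/\sqrt\varepsilon}-1\big)\Big].
\]
The exponent has non-positive real part, and equals
\[
\frac{iu}{\sqrt\varepsilon}\sum_{j\to o}w_j\lambda_j-\frac{u^2}{2\varepsilon d}\sum_{j\to o}\lambda_j+O\big((\varepsilon d)^{-1/2}\big).
\]
By Theorem~\ref{T1}.1, the first term is $O(\sqrt\varepsilon)$ in $L^1$, and the second is $-u^2a_N/2+O(\varepsilon)$ in $L^1$. Thus
\begin{equation}\label{eq:mix}
\limsup_{N\to\infty}\Big|\E\big[e^{iuJ(g_\varepsilon)}\big]-\E\big[e^{-u^2a_\infty/2}\big]\Big|\le C_u\sqrt\varepsilon .
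\end{equation}

Titchmarsh's convolution theorem \cite{Titchmarsh} implies the following. If $f,g\in L^1[0,a]$, $0\in\operatorname{supp}f$, and $f*g=0$ on $[0,a]$, then $g=0$ almost everywhere. Taking $f=\varphi(\cdot+\tau)$, we see that the functions $\varphi(t-\cdot)$, $t\le4\tau$, span a dense subspace of $L^2[0,3\tau]$. Choose $\tilde g_\varepsilon$ in this span, within distance $\varepsilon$ of $g_\varepsilon$. Since $J(\varphi(t-\cdot))=I^o_t$, the variable $J(\tilde g_\varepsilon)$ has a Gaussian limit as $N\to\infty$. By \eqref{eq:J} and \eqref{eq:mix}, these Gaussian laws converge as $\varepsilon\to0$ to the law of $\sqrt{a_\infty}\,\zeta$, where $\zeta$ is an independent standard normal variable. So this law is Gaussian. Comparing its second and fourth moments gives $\operatorname{Var}(a_\infty)=0$, and hence $\operatorname{Var}(a_N)\to0$.

By Remark~\ref{rem:first}, the inputs $I^i_{2\tau}$ and $I^{i'}_{2\tau}$ are normalized sums of $d$ independent, identically distributed, centred terms, and they have $c(i,i')d$ terms in common. The central limit theorem and Mehler's formula give, uniformly in $i,i'$,
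\[
\operatorname{Cov}\big(h(I^i_{2\tau}),h(I^{i'}_{2\tau})\big)=\psi(c(i,i'))+o(1),\qquad\psi(c):=\sum_{\ell\ge1}\hat h_\ell^2\,c^\ell .
\]
Here $\hat h_\ell$ are the coefficients of $h(\sigma\,\cdot)$ in the orthonormal Hermite basis. The function $\psi$ is convex and increasing on $[0,1]$. It is positive on $(0,1]$, because $h$ is not constant. As $\E[h(I^i_{2\tau})]$ does not depend on $i$, Jensen's inequality yields
\[
\operatorname{Var}(a_N)=\E[\psi(c(j,j'))]+o(1)\ge\psi(\Delta_N)+o(1).
\]
Therefore $\Delta_N\to0$.

\medskip\noindent
{\bf Proof of 3.:} Since $d/N\le\Delta_N$, the claim on the empirical measure follows from part 1 once we know that $(Z^o,I^o)\Rightarrow(\bar Z,\bar I)$. We prove this in four steps.

\medskip\noindent
{\bf Step 3.1: Reduction to a tree.}
Let $\mathbb T_d$ be the infinite rooted tree in which every vertex has $d$ children, receives an edge from each of them, and sends an edge to the first $\lfloor rd\rfloor$ of them. Its in-degrees are at most $d+1$. Let $H$ be a motif with one root and a fixed spanning tree. If $H$ consists of this tree and the reversals of $\ell$ of its edges, then its density in $\mathbb T_d$ tends to $r^\ell(1-r)^{|H|-1-\ell}$. Otherwise its density is $0$.

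We claim that the expected densities in $(\G_N,o)$ have the same limits. In the exploration, two given vertices of $H$ have the same image with probability at most $1/d$. Let $u,v$ have distance at least $2$ in the spanning tree. Let $\alpha,\beta$ be their distances to their last common ancestor, so that $\alpha+\beta\ge2$. Since $1_{j_u\to j_v}=d\,P(j_v,j_u)$,
\[
\Pb(j_u\to j_v)=\frac dN\,\langle P^\alpha,P^{\beta+1}\rangle_{HS}.
\]
If $\alpha\ge1$, both exponents are positive and one of them is at least $2$. If $\alpha=0$, the scalar product equals $\langle P^\top,P^\beta\rangle_{HS}$, with $\beta\ge2$. In both cases, the Cauchy--Schwarz inequality and \eqref{eq:HS} bound the probability by $\sqrt{\Delta_N}$. So with probability tending to $1$, the exploration is injective and meets only tree edges and their reversals.

Given the earlier steps, a new tree edge is reciprocated with probability $r_N(j_u)$, where $u$ is the parent. As $j_u$ is uniform, this tends to $r$ in probability. The claim follows. By Theorem~\ref{T2}, it remains to find the limit at the root of $\mathbb T_d$, which we call $o$ from now on.

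\medskip\noindent
{\bf Step 3.2: A recursion on the tree.}
This step is a version of the dynamic cavity method \cite{KM}. For a smooth function $b$, give the root the rate function $h(b_t+x)$, and keep $h$ at all other vertices. With weights $w_j=U_j/\sqrt d$, define
\[
M^b_d(t):=d\,\E[w_oX^o_t],\qquad\Sigma^b_d(t,t'):=\E[X^o_tX^o_{t'}],
\]
and let $\nu^b_d$ be the law of the process $w_oX^o$. For smooth $y$, let $\gamma^y_d$ be the law of a sum of $d$ independent processes, of which $\lfloor rd\rfloor$ have law $\nu^y_d$ and the others have law $\nu^0_d$.

We apply \eqref{eq:girsanov} with $S=(o)$ and $w_o=u\in[-1,1]$. Under $\E^*$, and given $Y_o=z$, the subtrees at the children of $o$ are independent copies of $\mathbb T_d$. The first $\lfloor rd\rfloor$ of them receive at their root the external input $uy_z$, where $y_z:=\sum_{v\in z}\varphi(\cdot-v)$. Hence
\begin{equation}\label{eq:cavity}
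\E\big[f(Z^o,I^o)|_{w_o=u}\big]=\int Q(dz)\int\gamma_d^{uy_z}(dx)\,f(z,x)\,\mathcal E\big(z,h(b+x)\big).
\end{equation}
In particular, if $w_o=0$, then $I^o$ has law $\gamma^0_d$, and $Z^o$ is a Cox process with intensity $h(b+I^o)$.

\medskip\noindent
{\bf Step 3.3: Convergence of $M^b_d$ and $\Sigma^b_d$.}
We show by induction over $a=\tau,2\tau,\dots$ that $M^b_d\to M^b$ and $\Sigma^b_d\to\Sigma^b$ pointwise for times up to $a$, for every smooth $b$. For $a=\tau$ all terms vanish. Assume the claim for $a$.

Let $\gamma^y$ be the Gaussian law with mean $(1-r)M^0+rM^y$ and covariance $(1-r)\Sigma^0+r\Sigma^y$. Then, for every smooth $y$,
\begin{equation}\label{eq:clt}
\gamma^y_d\Rightarrow\gamma^y\qquad\text{on }\mathcal C([0,a]).
\end{equation}
Indeed, means and covariances converge by the induction hypothesis. The summands have fourth moments $O(d^{-2})$ by Proposition~\ref{p:tame}, so Lyapunov's theorem applies to the finite-dimensional distributions. Moreover, $\gamma^y_d$ is the law of $I^o$ in the network where $w_o=0$ and the first $\lfloor rd\rfloor$ children have rate function $h(y_t+x)$. So Proposition~\ref{p:tame} also gives tightness.

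Now let $t,t'\le a+\tau$. By tameness, setting $w_o=0$ changes $\Sigma^b_d(t,t')$ by $O(d^{-1/2})$. The second moment formula for a Cox process and \eqref{eq:clt} then show that $\Sigma^b_d(t,t')$ converges to the right-hand side of \eqref{eq:Sigma}.

For the mean, put $f_d(u):=\E[X^o_t|_{w_o=u}]$. By tameness,
\begin{equation}\label{eq:taylor}
|f_d(u)-f_d(0)-uf_d'(0)|\le Cu^2,\qquad|u|\le1 .
\end{equation}
Taking $u=\pm d^{-1/2}$ gives $M^b_d(t)=f_d'(0)+O(d^{-1/2})$. Compensating $Z^o$, we have $f_d(u)=\E[\Gamma(I^o)|_{w_o=u}]$, where
\[
\Gamma(x):=\int_0^a\varphi(t-s)\,h(b_s+x_s)\,ds .
\]
We use \eqref{eq:cavity} with time horizon $a$, and put $\Theta_z(x):=\Gamma(x)\,\mathcal E(z,h(b+x))$. This function and its first three derivatives are bounded by $C^{1+|z|}$. By \eqref{eq:clt} and dominated convergence,
\[
f_d(u)\to f(u):=\int Q(dz)\int\Theta_z\,d\gamma^{uy_z}.
\]
We show next that $f$ is differentiable at $0$, with $f'(0)=M^b(t)$. Then \eqref{eq:taylor} implies $f_d'(0)\to M^b(t)$, which completes the induction.

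The derivatives $D\Theta_z(x)$ and $D^2\Theta_z(x)$ are finite signed measures on $[0,a]$ and $[0,a]^2$. Let $\gamma_0,\gamma_1$ be Gaussian laws on $\mathcal C([0,a])$ whose means and covariances differ by $\delta M$ and $\delta\Sigma$. Let $\gamma_\theta$ be the Gaussian law with linearly interpolated mean and covariance. The Gaussian interpolation formula states that
\[
\int\Theta_z\,d(\gamma_1-\gamma_0)=\int_0^1\!\int\Big(\langle D\Theta_z,\delta M\rangle+\tfrac12\langle D^2\Theta_z,\delta\Sigma\rangle\Big)d\gamma_\theta\,d\theta .
\]
It follows from its finite-dimensional version by replacing the time integrals in $\Theta_z$ with Riemann sums. Apply it to $\gamma^0$ and $\gamma^{uy_z}$, and divide by $u$. By Remark~\ref{rem:solve}, the result is bounded by $C^{1+|z|}$. Letting $u\to0$, we obtain
\[
f'(0)=r\int Q(dz)\sum_{v\in z}\E\big[(\mathcal L_v\Theta_z)(\bar I)\big],\qquad\mathcal L_v\Theta:=\langle D\Theta,\dot M_v\rangle+\tfrac12\langle D^2\Theta,\dot\Sigma_v\rangle .
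\]
Mecke's formula for the Poisson process reads
\[
\int Q(dz)\sum_{v\in z}g(v,z)=\int_0^a\!\int Q(dz)\,g(v,z\cup\{v\})\,dv .
\]
We also have $\mathcal E(z\cup\{v\},\lambda)=\lambda_v\,\mathcal E(z,\lambda)$ and $\int\mathcal E(z,\lambda)\,Q(dz)=1$. The bounds on $\Theta_z$ allow us to exchange $\mathcal L_v$ with the integral over $z$. Hence
\[
f'(0)=r\int_0^a\varphi(t-s)\int_0^a\E\big[(\mathcal L_v\Pi_{v,s})(\bar I)\big]\,dv\,ds,
\]
where $\Pi_{v,s}(x):=h(b_v+x_v)h(b_s+x_s)$. By the last statement of Remark~\ref{rem:solve}, the integrand vanishes for $v\ge s$. For $v<s$, the terms with $\dot M_v(v)$ and $\dot\Sigma_v(v,v)$ vanish, which leaves
\[
(\mathcal L_v\Pi_{v,s})(\bar I)=\dot M_v(s)\,h_vh'_s+\dot\Sigma_v(v,s)\,h'_vh'_s+\tfrac12\dot\Sigma_v(s,s)\,h_vh''_s .
\]
So $f'(0)$ is the right-hand side of \eqref{eq:M}.

\medskip\noindent
{\bf Step 3.4: Conclusion.}
Take $b=0$, and let $F,\Phi$ be as in Theorem~\ref{T1}. By \eqref{eq:girsanov} and the tameness of $G$ in Proposition~\ref{p:infl}, setting $w_o=0$ changes $\E[F(Z^o)\Phi(I^o)]$ by $O(d^{-1/2})$. By Step 3.3, \eqref{eq:clt} holds for every $a$. So \eqref{eq:cavity} with $u=0$ gives
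\[
\E\big[F(Z^o)\Phi(I^o)\big]\to\int Q(dz)\int\gamma^0(dx)\,F(z)\Phi(x)\,\mathcal E\big(z,h(x)\big)=\E\big[F(\bar Z)\Phi(\bar I)\big].
\]
Together with Step 3.1, this proves the theorem.
\end{proof}

\end{document}
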